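\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\lcm}{lcm}
\begin{document}

\title{Online Reinforcement Learning in Periodic MDP\\ with Unknown Period: Tight Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the cost of not knowing the period in average reward learning of a periodic Markov decision process (MDP). Let the MDP have $S$ states, $A$ actions and period $N$, and let $H$ bound the span of the optimal bias within one phase. We give an algorithm whose regret over $T$ steps is $\tilde O(HS^{3/4}\sqrt{ANT})$, plus a polynomial term that does not depend on $T$. It is told nothing about the period, the span or the diameter, and the periodic variation may be arbitrarily faint. We also prove that the coefficient $HS^{3/4}\sqrt A$ is optimal up to logarithmic factors. Compared with the known-period rate $\sqrt{HSANT}$, an unknown period therefore leaves the dependence on $N$, $T$ and $A$ unchanged, but costs a factor $H^{1/2}S^{1/4}$. The algorithm finds the period one prime factor at a time from the autocorrelation of Bellman residuals. The lower bound rests on the large sieve inequality.
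\end{abstract}

\section{Introduction}
In online reinforcement learning (RL), an agent controls an unknown Markov decision process (MDP) along one trajectory and is judged by its regret against the best average reward. Systems driven by demand, traffic or weather are often periodic rather than stationary. The agent may not know the length of the cycle, or whether there is a cycle at all.

The stationary problem is well understood. The authors of \cite{jaksch} prove a regret bound $\tilde O(DS\sqrt{AT})$ for UCRL2 and a lower bound $\Omega(\sqrt{DSAT})$, where $D$ is the diameter. The optimal leading term $\tilde O(\sqrt{\spn(h)SAT})$, where $\spn(h)$ is the span of the optimal bias, is attained in \cite{zhangji,boone,zamir}. Algorithms for general non-stationarity \cite{cheung,weiluo} have bounds in terms of the total variation of the environment. That variation is linear in $T$ for a periodic MDP (PMDP).

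RL in PMDP was introduced by Aniket and Chattopadhyay \cite{aniket}. For a known period $N$, they append the phase to the state and obtain the leading term $\tilde O(DS\sqrt{NAT})$, with $D$ the diameter of the augmented MDP. For an unknown period from a known list, they propose two algorithms without regret bounds, and find in simulations that ignorance of the period does no harm in the long run. We ask whether this is true in general.

Model selection results do not answer the question. The bounds of \cite{maillard,ortner} grow with the square root of the total number of states of all candidate models. For the candidates $1,\dots,N$ they are thus at least linear in $N$. The bound of \cite{masoumian}, for nested models, is cubic in the regret coefficient of the correct model. The authors of \cite{foster} asked whether square root dependence on the size of the correct model is possible in contextual bandits, and \cite{marinov} shows that in general it is not. For periodic bandits, \cite{oh} works with a known bound on the period, and \cite{chen} first identifies the periods exactly, which requires the periodic components to stand out from the noise. To our knowledge, no bound of order $\sqrt{NT}$ was available for PMDP with unknown period, nor any separation from the known-period problem.

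Our contributions are the following.
\begin{itemize}
\item In Section~\ref{sec:alg}, we propose a periodic log-barrier algorithm (PLB) with leading regret term $\tilde O(HS^{3/4}\sqrt{ANT})$. As in \cite{aniket}, the only assumption is that the augmented MDP has finite diameter. No candidate periods are supplied.
\item In Section~\ref{sec:lower}, we show that the coefficient $HS^{3/4}\sqrt A$ cannot be improved. More generally, the two results give the optimal trade-off, over a range of operating points, between regret in stationary environments and regret in environments with a long period.
\end{itemize}

Several ingredients come from earlier work. Log-barrier planning over the occupancy measures of an estimated model appears in \cite{levy}, and our induction over doubling rounds follows \cite{agarwal,simchi}. Estimating squared misspecification faster than one can fit the larger model is the idea of \cite{kong,foster}. Collision statistics and Levin's method of dividing work among scales are standard in property testing \cite{goldreich}. That low regret reveals bias differences was observed in \cite{zhangji}. The lower bound uses the mixture method of minimax testing \cite{ingster}.

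\section{Problem Formulation}
The state space $\cS$ has $S$ elements and there are $A$ actions. At time $t$ the agent sees $s_t$, plays $a_t$, and receives $r_t\in[0,1]$ and $s_{t+1}$. Given the past, the law of $(r_t,s_{t+1})$ depends only on $(t\bmod N,s_t,a_t)$. We allow $N=1$. The agent rounds the reward to $y_t\sim\mathrm{Bernoulli}(r_t)$. We write $P_t(\cdot|s,a)$ for the law of the \emph{outcome} $(y_t,s_{t+1})$, and call any periodic family of such laws a \emph{kernel}.

The augmented MDP has state space $\Z_N\times\cS$. Its diameter $D$ is the largest, over ordered pairs of augmented states, of the least expected travel time from one to the other (take $D=1$ if there is only one). We assume $D<\infty$. Note that $N\le D+1$.

For a function $f_t(s)$, let $Pf$ be the function of $(t,s,a)$ giving the mean of $f_{t+1}(s')$ under $P_t(\cdot|s,a)$. Define $P(y+f)$ and the standard deviation $\sd_P(\cdot)$ in the same way. By \cite{puterman}, the optimal gain $\rho^*$ and some $N$-periodic bias $h$ satisfy
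\begin{equation}\label{eq:gap}
g:=\rho^*+h-P(y+h)\ge0,\qquad \min_a g_t(s,a)=0 .
\end{equation}
With $\spn=\max-\min$, the span parameter and the regret are
\[
H=1+\max_t\spn(h_t),\qquad \Delta=\sum_{t=1}^T(\rho^*-r_t).
\]

We use the following notation.
\begin{itemize}
\item A \emph{$q$-cell} is a triple $(t\bmod q,s,a)$. For periodic $f$, $\Pi_qf$ is the average of $f$ over the times $t+q\Z$.
\item For periodic $\nu$ and $f$, $\ip{\nu}{f}$ is the time average of $\sum_{s,a}\nu_t(s,a)f_t(s,a)$.
\item A \emph{flow} of a kernel $P'$ is a periodic sequence of distributions $\nu_t$ on state-action pairs with $\sum_a\nu_{t+1}(s',a)=\sum_{s,a}\nu_t(s,a)P'_t(s'|s,a)$. Thus $\ip{\nu}{P'f-f}=0$ for periodic $f$. To \emph{follow} $\nu$ is to play $a$ with probability proportional to $\nu_t(s_t,a)$.
\item $d(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ is the Hellinger distance. For kernels, $d(P,P')$ is a function of $(t,s,a)$.
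\item For $q$-periodic $P'$, the graph $\Gamma_q(P',\theta)$ on $\Z_q\times\cS$ has an edge $(t,s)\to(t+1,s')$ when $\max_aP'_t(s'|s,a)\ge\theta$. Connectivity and components are always meant in the strong sense.
\end{itemize}

\section{Algorithm for unknown period}\label{sec:alg}
A faint periodic component cannot be identified, so PLB does not try to recover $N$. It keeps a divisor $m$ of $N$ and an $m$-periodic model. It multiplies $m$ by a prime $p$ only when the data certify that $mp$ divides $N$. For a small absolute constant $c>0$, put
\[
K=\lfloor T^c\rfloor,\quad n_0=\lceil T^{1/8}\rceil,\quad \iota=\lceil10\log(T/\delta)\rceil,\quad \theta_0=\frac1{2K^2},\quad J=\lceil12\log_2K\rceil+1 .
\]

\subsection{Log-barrier planning}
Let $\hat P$ be $m$-periodic with $\Gamma_m(\hat P,\theta_0)$ connected, so that it has a strictly positive flow. The routine $\mathrm{Plan}(\hat P,m,\lambda)$ finds the $m$-periodic flow $\mu$ of $\hat P$ that maximizes $\ip{\mu}{\hat Py}+\lambda\ip{1}{\log\mu}$. We assume that this concave program is solved exactly. Its Lagrange multipliers are a number $\hat\rho$ and an $m$-periodic function $\hat h$ with
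\begin{equation}\label{eq:kkt}
\hat P(y+\hat h)-\hat h+b=\hat\rho,\qquad b:=\lambda/\mu .
\end{equation}
A cell is \emph{heavy} if $\mu\ge K^{-12}$ on it.

We also need flows that use few actions. For each $t\in\Z_m$, consider the nonnegative vectors on state-action pairs that have the same state marginal as $\mu_t$, the same next-state distribution under $\hat P_t$, and the same inner product with $b_t$. They form a polytope whose vertices have at most $2S+1$ nonzero entries. Write $\mu_t$ as a convex combination of vertices and draw $\mu'_t$ accordingly. The resulting \emph{sparse copy} $\mu'$ is a flow of $\hat P$ with
\begin{equation}\label{eq:sparse}
\E\mu'=\mu,\qquad \ip{\mu'}{b}=\ip{\mu}{b}=\lambda SA .
\end{equation}

\subsection{Warm-up}
Algorithm~\ref{alg:warm} produces a first divisor and a rough model. It fits a model for each period up to $K$, tests every model on the trajectories of all the others, and takes the greatest common divisor of the periods that survive.

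\begin{algorithm}[t]
\caption{Warm-up (with $\tau=n_0^3$)}\label{alg:warm}
\begin{algorithmic}
\STATE \textbf{1. Fit:} For each $q\le K$ and each $q$-cell $\gamma$, run UCRL2 on $\Z_q\times\cS$ for $\tau$ steps, with reward $\one_\gamma$ and confidence parameter $\delta/T$. Let $P^q(\gamma)$ be the empirical outcome law at $\gamma$ in this run. Discard $q$ if some cell has fewer than $\tau/(2K)$ visits in its own run, or if $\Gamma_q(P^q,\theta_0)$ is not connected.
\STATE \textbf{2. Run:} For each remaining $q$, follow $\mathrm{Plan}(P^q,q,1/(SA))$ for $\tau$ steps.
\STATE \textbf{3. Cross-check:} Discard $q$ if, for some run of Step 2 and some multiple $Q\le K^2$ of $q$, a $Q$-cell with at least $n_0^{2.9}$ visits has empirical law at distance more than $n_0^{-1.4}$ from $P^q$.
\STATE \textbf{4. Output:} $m$ is the gcd of the survivors, and $\hat P_t=P^q_{t\bmod m}$ for any one survivor $q$.
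\end{algorithmic}
\end{algorithm}

\subsection{PLB algorithm}
Algorithm~\ref{alg:plb} works in rounds. Call $(q,p)$ \emph{admissible} if $p$ is prime, $mp$ divides $q$, $q\le K$, and $\Gamma_q(\hat P,\theta_0)$ is connected. For each such pair, two tests ask whether the data look different modulo $q$ and modulo $q/p$.

The coarse test (Step 2) compares empirical laws cell by cell. The fine test (Step 3) adds up deviations too small to be seen in any one cell. Suppose $\nu=(\mu+\mu')/2$ is followed for $\ell$ steps, and let $\mathcal T$ be the set of heavy cells with $\mu'>0$. With all functions evaluated at $(t,s_t,a_t)$, define
\begin{equation}\label{eq:U}
X_t=\one_{\mathcal T}\,\frac{y_t+\hat h_{t+1}(s_{t+1})-\hat P(y+\hat h)}{\sqrt\nu},\qquad
U_q=\frac q{\ell^2}\sum_{q\text{-cells }\gamma}\ \sum_{t\ne t'\in\gamma}X_tX_{t'} .
\end{equation}
Here $t\in\gamma$ means that the run visits $\gamma$ at time $t$. If a step is undefined, or if $\hat H$ exceeds $2K$, the agent plays arbitrarily from then on. With high probability this never happens.

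\begin{algorithm}[t]
\caption{PLB}\label{alg:plb}
\begin{algorithmic}
\STATE \textbf{Input:} $S,A,T$, confidence $\delta$, trade-off parameter $\omega\in[1,\sqrt S]$.
\STATE \textbf{Initialization:} Get $(m,\hat P)$ from Algorithm~\ref{alg:warm}. Set $n=n_0$, $\hat H=1$.
\FOR{each round, until time $T$}
\STATE \textbf{1. Plan:} Call $\mathrm{Plan}(\hat P,m,\lambda)$ with $\lambda=\hat H(\omega+\sqrt m)/\sqrt{SAn}$. If $\sd_{\hat P}(y+\hat h)>\hat H$ on some heavy cell, double $\hat H$ and repeat this step.
\STATE \textbf{2. Coarse test:} Follow $\mu$ for $n$ steps, and let $\tilde P^q$ be the empirical kernel on $q$-cells. An admissible $(q,p)$ raises an alarm if $d(\tilde P^q,\tilde P^{q/p})>K^2/\sqrt{n\mu}$ on some cell.
\STATE \textbf{3. Fine test:} For $j=0,\dots,J$, do the following $2^j\iota^2$ times. Draw a fresh sparse copy $\mu'$ and follow $(\mu+\mu')/2$ for $\ell=\lceil n/2^j\rceil$ steps. An admissible $(q,p)$ raises an alarm if $U_q-U_{q/p}>\hat H^2\iota^2\sqrt{qS}/\ell$.
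\STATE \textbf{4. Update:} If there was an alarm, pick one and set $m\leftarrow mp$, keeping $\hat P$ and $n$. Otherwise set $\hat P\leftarrow\tilde P^m$ and $n\leftarrow2n$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
\begin{theorem}\label{thm:upper}
There are absolute constants $c,C>0$ with the following property. For every PMDP with $D<\infty$, and all $T\ge2$, $\delta\in(0,1/2]$ and $\omega\in[1,\sqrt S]$, PLB satisfies, with probability at least $1-\delta$,
\[
\Delta\le CH\sqrt{SAT}\Big(\omega+\frac{\sqrt{(N-1)S}}{\omega}\Big)\log^6\frac T\delta+\Big(2DSA\log\frac2\delta\Big)^{C}.
\]
For $\omega=S^{1/4}$, the first term is at most $2CHS^{3/4}\sqrt{ANT}\log^6(T/\delta)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Informally, the barrier costs $\lambda SA$ per step, and a mean squared model error $\mathcal E$ costs $\mathcal E/\lambda$ per step. The fine test ensures that the error due to undetected periodicity is only of order $H^2\sqrt{NS}/n$. A value of $\lambda$ chosen without knowing $N$ therefore suffices for regret of order $\sqrt{NT}$.

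\subsection{Comparison with PUCRLB}
The best bound in \cite{aniket}, for PUCRLB, has leading term $\tilde O(DS\sqrt{NAT})$ and requires $N$. Since $H\le D+1$, the leading term of Theorem~\ref{thm:upper} improves on it, up to logarithms, without that knowledge. Moreover $D\ge N-1$, so the PUCRLB bound grows at least as $N^{3/2}$, while $H$ need not grow with $N$. For example, if any two next-state laws at the same time are within total variation $1-\alpha$, then \eqref{eq:gap} gives $\spn(h_t)\le1+(1-\alpha)\spn(h_{t+1})$, and so $H\le1+1/\alpha$. On the other hand, our additive term has a large exponent, which we have not optimized.

\section{Lower bound for unknown period}\label{sec:lower}
\begin{theorem}\label{thm:lower}
There are absolute constants $c',C>0$ with the following property. Let $S\ge4$, $A\ge3$, $H\ge3$, $M\ge(SAH)^C$ and $T\ge M^4$ be integers, and let $\sqrt T\le B\le M^{1/5}\sqrt T$. There is a stationary MDP such that every algorithm with $\E\Delta\le B$ on it has
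\[
\E\Delta\ \ge\ c'\,\frac{H^2S^{3/2}A\,T}{B}\sqrt{\frac{N}{\log N}}
\]
on some PMDP with prime period $N\in[M,2M]$. All these instances have $S$ states, $A$ actions, the same deterministic rewards, $D\le CM$, and bias span at most $H-1$ over the whole augmented state space.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Take $B=HS^{3/4}\sqrt{AT}$. Then every algorithm suffers regret $\Omega\big(HS^{3/4}\sqrt{ANT/\log(2N)}\big)$ on one of the instances, whose period may be $1$. We can take $N$ and $D$ polynomial in $SAH$, and $T$ a polynomial large enough to make the additive term negligible. Hence, among guarantees of the form
\[
\tilde O\big(f(H,S,A)\sqrt{NT}+\mathrm{poly}(D,S,A)\big),
\]
the best coefficient is $f=\tilde\Theta(HS^{3/4}\sqrt A)$. If $N$ is revealed, the algorithm of \cite{zamir} has leading term $\tilde O(\sqrt{HSANT})$ on the same instances. The price of an unknown period is therefore $H^{1/2}S^{1/4}$.

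Other values of $\omega$ are optimal in the same sense. PLB has leading term $\tilde O(\omega H\sqrt{SAT})$ when $N=1$, and $\tilde O(HS\sqrt{ANT}/\omega)$ when $N\ge S$. The product matches Theorem~\ref{thm:lower}.

\section{Conclusion}
We have found the optimal leading regret coefficient for PMDP with unknown period. The empirical finding of \cite{aniket}, that the period need not be known, holds for the dependence on $N$, $T$ and $A$. In the worst case it fails for the dependence on $H$ and $S$. Our study is theoretical: the guarantee for PLB becomes effective only after a polynomial burn-in of high degree, and we report no simulations. It remains open to attain the same rate with a short burn-in, and in weakly communicating PMDP.

\appendices
\section{PROOF OF THEOREM 1}\label{app:upper}
We first show that following a flow produces the visit counts it predicts, and use this to analyse the warm-up. We then state an invariant and prove that every round preserves it. Summing over rounds completes the proof.

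\subsection{Conventions and basic inequalities}
We may assume $K\ge\max\{D+1,S,A,\iota,K_0\}$ for a large absolute constant $K_0$. Otherwise $\Delta\le T$ is bounded by the additive term. In particular $N,H\le K$.

The letter $C$ denotes absolute constants. The letter $\kappa$ denotes factors at most $K^{O(1)}$, with absolute exponents that depend neither on $c$ nor on the round. Both may change between occurrences. We choose $c$ so small that every $\kappa$ below is at most $n_0^{1/100}$. We write $x=x'\pm z$ for $|x-x'|\le z$. The last round is imagined to run to completion.

We use Freedman's inequality \cite{freedman} in the following form. For martingale differences bounded by $R$ and a fixed $V$, with probability at least $1-2e^{-\iota}$, every partial sum with predictable variance at most $V$ has size at most $\sqrt{2V\iota}+R\iota$. Applied with dyadic values of $V$, it shows that a count $X$ of events whose conditional probabilities sum to $\bar X$ satisfies
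\begin{equation}\label{eq:count}
|\sqrt X-\sqrt{\bar X}|\le C\sqrt\iota .
\end{equation}
Let $v(\gamma)$ be the number of visits to a cell in a run, $\tilde P(\gamma)$ the empirical law, and $\bar P(\gamma)$ the average of the true laws over those visits. Then \eqref{eq:count} gives
\begin{equation}\label{eq:emp}
d(\tilde P(\gamma),\bar P(\gamma))\le C\sqrt{S\iota/v(\gamma)} .
\end{equation}
Each probabilistic bound is applied conditionally on the past at the start of a run or round. There are at most $T^5$ bounds with failure probability $2e^{-\iota}$, and at most $K^3$ uses of the UCRL2 guarantee. All hold together with probability at least $1-\delta$, and we work on that event.

For distributions $p,p'$ with $d=d(p,p')$ and a function $f$ of span at most $R$,
\begin{equation}\label{eq:hell}
|(p'-p)f|\le Rd,\qquad |\sd_{p'}f-\sd_pf|\le Rd,\qquad |(p'-p)f|\le2d\sd_pf+Rd^2 .
\end{equation}
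The first follows from $\|p-p'\|_1\le2d$, and the second from the triangle inequality in $\ell_2$. For the third, center $f$ at $pf$ and use $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$.

For $N$-periodic $f$, optional stopping along a fastest route from a minimizer to a maximizer gives
\begin{equation}\label{eq:diam}
Pf-f\le x\ \text{ everywhere}\quad\Longrightarrow\quad\spn(f)\le Dx .
\end{equation}
In particular $\spn(h)\le D$.

\begin{lemma}\label{lem:span}
Let $m\mid N$, let $\hat P$ be $m$-periodic with $\max d(P,\hat P)\le\theta_0$, and let $\lambda SA\le1$. Then $\Gamma_q(\hat P,\theta_0)$ is connected whenever $m\mid q\mid N$. The output of $\mathrm{Plan}(\hat P,m,\lambda)$ has $\spn(\hat h)\le4K$ and $\mu\ge\lambda/(6K)$.
\end{lemma}
\begin{proof}
Suppose no edge of $\Gamma_N(P,2\theta_0)$ leaves some nonempty proper set. Each step then leaves it with probability less than $1/K$, contradicting $D<K$. So this graph is connected, and hence so are its supergraph $\Gamma_N(\hat P,\theta_0)$ and the quotients of the latter.

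Averaging \eqref{eq:kkt} under $\mu$ gives $\hat\rho\le1+\lambda SA\le2$. Thus $P\hat h-\hat h\le2+\spn(\hat h)/(2K)$, and \eqref{eq:diam} gives $\spn(\hat h)\le4K$. Now \eqref{eq:kkt} gives $b\le6K$.
\end{proof}

\subsection{Counting visits}
The state may itself act as a clock, so that some pairs $(t\bmod q,s)$ are never visited. The next lemma controls this effect.

\begin{lemma}\label{lem:lift}
Let $\Gamma_N(P',\theta)$ and $\Gamma_q(P'',\theta)$ be connected, and let $Q=\lcm(N,q)$. Let $R$ be a component of $\Gamma_Q(P',\theta)$ whose vertices have the same outgoing edges in $\Gamma_Q(P'',\theta)$. Then $R=\Z_Q\times\cS$.
\end{lemma}
\begin{proof}
A closed walk modulo $N$, repeated $Q/N$ times, is closed modulo $Q$. So every edge of $\Gamma_Q(P',\theta)$ lies on a cycle, no edge leaves a component, and each component projects onto $\Z_N\times\cS$. Time shifts by multiples of $N$ therefore permute the components transitively. Let the shifts that fix $R$ be the multiples of $k$, where $k\mid Q$. Counting components gives $QS/|R|=k/\gcd(k,N)$.

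The set $R$ is also a component of $\Gamma_Q(P'',\theta)$, so the same argument gives $QS/|R|=k/\gcd(k,q)$. The two gcds are equal, and their least common multiple is $\gcd(k,Q)=k$. Both thus equal $k$, and $|R|=QS$.
\end{proof}

\begin{lemma}\label{lem:visits}
Let $N\mid Q\le K^2$ and $\theta\ge\theta_0/2$. Let $\hat P$ be $N$-periodic, and follow an $N$-periodic flow $\nu\ge x>0$ of $\hat P$ for $\ell$ steps from any state. Suppose that
\[
\sigma:=\sqrt{\big(\ip{\nu}{d^2(P,\hat P)}+1/\ell\big)/x}\ \le\ n_0^{-1/10}.
\]
Then there are a component $R$ of $\Gamma_Q(\hat P,\theta)$ and a number $u^*\ge1$ such that every $Q$-cell $\gamma$ over $R$ has
\[
v(\gamma)=(1\pm\kappa\sigma)\,u^*\ell\,\nu(\gamma)/Q .
\]
If the graph is connected, one may take $u^*=1$.
\end{lemma}
\begin{proof}
For $z\in\Z_Q\times\cS$, let $v(z)$ and $\nu(z)$ be the sums over actions, and put $u(z)=Qv(z)/(\ell\nu(z))$. The $\nu$-average of $u$ is $1$. Let $u^*=\max u$, and let $R$ be the component of a maximizer.

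Take consecutive values $u_+>u_-$ of $u$ with $u_-\ge\min_Ru$, and let $V=\{u\ge u_+\}$. Under $\nu$ and $\hat P$, the mass leaving $V$ equals the mass entering it; call it $\Phi$. Since $V$ splits $R$, we have $\Phi\ge x\theta$. Let $\Phi_{\rm out}$ and $\Phi_{\rm in}$ be the corresponding masses under $\nu$ and $P$. By the triangle inequality in $\ell_2$, their square roots are within $\sqrt{Q\ip{\nu}{d^2(P,\hat P)}}$ of $\sqrt\Phi$.

The numbers of exits from $V$ and entries to $V$ along the trajectory differ by at most one. Apply \eqref{eq:count} to the count of each transition $z\to z'$ and use the triangle inequality again. This gives
\[
\sqrt{u_+\Phi_{\rm out}}\le\sqrt{u_-\Phi_{\rm in}}+\kappa/\sqrt\ell .
\]
Hence $\sqrt{u_+}-\sqrt{u_-}\le\kappa\sigma\sqrt{u^*}$. There are fewer than $QS$ such gaps, so $u=(1\pm\kappa\sigma)u^*$ on $R$. Applying \eqref{eq:count} to the action counts proves the first claim. If $R$ is everything, then $u^*=1\pm\kappa\sigma$, because the average of $u$ is $1$.
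\end{proof}

\subsection{The warm-up}
\begin{lemma}\label{lem:warm}
Algorithm~\ref{alg:warm} takes at most $\sqrt T$ steps. Its output satisfies $m\mid N$ and $\max d(P,\hat P)\le1/n_0$.
\end{lemma}
\begin{proof}
The duration is at most $\kappa\tau\le\sqrt T$. For $q=N$, the optimal gain for the reward $\one_\gamma$ is at least $1/(D+1)\ge1/K$. By \cite[Theorem 2]{jaksch}, with probability at least $1-\delta/T$ the regret of that run is at most $34DNS\sqrt{A\tau\log(\tau T/\delta)}\le\tau/(2K)$. So $\gamma$ has enough visits, and \eqref{eq:emp} gives $d(P^N,P)\le\kappa n_0^{-1.5}$. By Lemma~\ref{lem:span}, $N$ survives Step 1. It survives Step 3 because the distances tested there are at most $\kappa n_0^{-1.45}$.

Let $q$ be any survivor and $Q=\lcm(N,q)$. Choose $\theta\in[\theta_0/2,\theta_0]$ at distance at least $1/\kappa$ from all the numbers $P^N_t(s'|s,a)$, of which there are at most $K^4$. Apply Lemma~\ref{lem:visits} to the run of $N$ in Step 2, where $x\ge1/\kappa$ and $\sigma\le\kappa/\sqrt\tau$. All cells over some component $R$ of $\Gamma_Q(P^N,\theta)$ get at least $\tau/\kappa\ge n_0^{2.9}$ visits.

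Both models pass Step 3, so $d(P^q,P^N)\le2n_0^{-1.4}$ over $R$. By the choice of $\theta$, they have the same outgoing edges there. Lemma~\ref{lem:lift} shows that $R$ is everything. Thus $d(P^q,P)\le3n_0^{-1.4}$ everywhere, and $d(P_{t+q},P_t)\le6n_0^{-1.4}$ for all $t$.

Since $N$ survives, $m\mid N$. Modulo $N$, each multiple of $m$ is a sum of at most $N$ survivors. Hence $d(P,\hat P)\le(6N+3)n_0^{-1.4}\le1/n_0$.
\end{proof}

\subsection{The invariant and the planning step}
Put $F=\omega+\sqrt{(N-1)S}/\omega$, and note that $F\ge\sqrt N$. For a large absolute constant $C_1$, define
\[
\epsilon_n=C_1\iota^2HF\sqrt{SA/n}\le\kappa n^{-1/2}.
\]
A \emph{pair} $(\nu,P')$ consists of an $N$-periodic kernel $P'$ and an $N$-periodic flow $\nu$ of it. The cost of a pair and the error of the model are
\[
\Psi_n(\nu,P')=\ip{\nu}{g+n^{0.4}d^2(P,P')},\qquad
E_n(\hat P)=|(P-\hat P)(y+h)|+n^{0.4}d^2(P,\hat P).
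\]
The \emph{invariant} at the start of a round is that $m\mid N$, $\hat H\le2H$, $\max d(P,\hat P)\le n^{-1/5}$, and
\begin{equation}\label{eq:inv}
\ip{\nu}{E_n(\hat P)}\le\tfrac14\Psi_n(\nu,P')+\epsilon_n\qquad\text{for every pair }(\nu,P').
\end{equation}
It holds at the first round, since Lemma~\ref{lem:warm} gives $E_{n_0}(\hat P)\le n_0^{-1/2}$ everywhere. Fix a round at which it holds, and abbreviate $\epsilon=\epsilon_n$, $E=E_n(\hat P)$ and $Y=\hat h-h$.

\begin{lemma}\label{lem:plan}
Step 1 ends with $\hat H\le2H$, and its output has the following properties.
\begin{enumerate}
\item[(a)] If $\nu=\mu$ or $\nu=(\mu+\mu')/2$, then $\ip{\nu}{g}\le6\epsilon$ and $\ip{\nu}{d^2(P,\hat P)}\le\kappa n^{-0.9}$.
\item[(b)] On heavy cells, $d(P,\hat P)\le\kappa n^{-0.45}$, $\sd_PY\le\kappa n^{-1/4}$ and $\sd_P(y+\hat h)\le2\hat H$.
\item[(c)] Every pair satisfies $\ip{\nu}{b}\le3\Psi_n(\nu,P')+6\epsilon$.
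\end{enumerate}
\end{lemma}
\begin{proof}
Consider any call to Plan with $\hat H\le2H$. Then $\lambda SA\le\epsilon\le1$, so Lemma~\ref{lem:span} gives $\spn(Y)\le5K$. Let $\eta=\hat\rho-\rho^*$ and $e^*=(P-\hat P)(y+h)$. By \eqref{eq:gap} and \eqref{eq:kkt},
\[
\zeta:=\hat PY-Y=\eta+g+e^*-b .
\]

(a) For a pair $(\nu,\hat P)$ we have $\ip{\nu}{\zeta}=0$ and $\Psi_n\le\ip{\nu}{g+E}$. So \eqref{eq:inv} gives $\ip{\nu}{E}\le\frac13\ip{\nu}{g}+\frac43\epsilon$. Take first a stationary flow, under $\hat P$, of a policy that only uses actions with $g=0$. This yields $\eta\ge-\frac43\epsilon$. The flows in (a) have $\ip{\nu}{b}=\lambda SA$ by \eqref{eq:sparse}, which yields $\eta+\frac23\ip{\nu}{g}\le\frac73\epsilon$. Hence $|\eta|\le\frac73\epsilon$, $\ip{\nu}{g}\le6\epsilon$ and $\ip{\nu}{E}\le4\epsilon$.

(b) For any pair, center $Y$ at the midpoint of its range and use stationarity to get
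\begin{equation}\label{eq:var}
\ip{\nu}{\sd^2_{P'}Y}=\ip{\nu}{Y^2-(P'Y)^2}\le5K\ip{\nu}{|P'Y-Y|}.
\end{equation}
The bounds just proved give $\ip{\mu}{|\zeta|}\le C\epsilon$. On heavy cells we therefore have $\sd_{\hat P}Y\le\kappa n^{-1/4}$, and also $d(P,\hat P)\le\kappa n^{-0.45}$. Since $\sd_P(y+h)\le H/2$, \eqref{eq:hell} gives $\sd_{\hat P}(y+\hat h)\le H$ on those cells. Thus $\hat H$ is doubled only when $\hat H<H$. The remaining claims follow from \eqref{eq:hell} and the stopping rule of Step 1.

(c) Put $x=\ip{\nu}{|(P'-\hat P)Y|}$, $z=\ip{\nu}{|\zeta|}$ and $w=\ip{\nu}{d^2(P',\hat P)}$. By \eqref{eq:hell}, Cauchy--Schwarz and \eqref{eq:var},
\[
x\le2\sqrt{5Kw(z+x)}+5Kw\le(z+x)/5+30Kw .
\]
So $x\le z/4+38Kw$. Let $w_0=\ip{\nu}{|\eta|+g+|e^*|}$. Since $|\ip{\nu}{\zeta}|\le x$, we have $\ip{\nu}{b}\le w_0+x$. Also $z\le w_0+\ip{\nu}{b}$. Therefore
\[
\tfrac34\ip{\nu}{b}\le\tfrac54w_0+76K\ip{\nu}{d^2(P,P')+d^2(P,\hat P)}\le\tfrac54\big(|\eta|+\Psi_n+\ip{\nu}{E}\big).
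\]
Now substitute \eqref{eq:inv} and $|\eta|\le\frac73\epsilon$.
\end{proof}

\subsection{The tests}
Let $q=N$, or let $q$ belong to an admissible $(q,p)$, and put $Q=\lcm(N,q)$. By Lemma~\ref{lem:span} and Lemma~\ref{lem:lift} with $P'=P''=\hat P$, the graph $\Gamma_Q(\hat P,\theta_0)$ is connected. Each run of the round has $\nu\ge n^{-1/2}/\kappa$ and $n/\kappa\le\ell\le n$. Lemmas~\ref{lem:visits} and~\ref{lem:plan}(a) then give, for all $Q$-cells,
\begin{equation}\label{eq:equi}
v(\gamma)=(1\pm\kappa n^{-0.2})\,\ell\,\nu(\gamma)/Q .
\end{equation}
Define the mean residual $e$, and the part of its squared size that period $m$ cannot explain, by
\[
e=(P-\hat P)(y+\hat h),\qquad \mathcal E=\ip{\mu\one_{\rm heavy}}{(e-\Pi_me)^2}.
\]
The function $e$ is $N$-periodic, and $|e|\le\kappa n^{-0.45}$ on heavy cells.

\begin{lemma}\label{lem:test}
If $(q,p)$ raises an alarm, then $mp\mid N$. If there is no alarm, then
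\begin{equation}\label{eq:noalarm}
d(P,\tilde P^m)\le\frac{K^3}{\sqrt{n\mu}}\ \text{ everywhere},\qquad
\mathcal E\le\frac{C\hat H^2\iota^2\sqrt{(N-1)S}}{n}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Coarse statistic.} Fix a $q$-cell and an outcome. Let $\pi_i$ be the probabilities of that outcome in the $Q$-cells inside the $q$-cell. Let $\pi$ be their uniform average and $\bar\pi$ their average weighted by visits. By \eqref{eq:equi},
\[
|\bar\pi-\pi|\le\kappa n^{-0.2}\operatorname{avg}_i|\pi_i-\pi|\le\kappa n^{-0.2}\sqrt\pi\,\max_i|\sqrt{\pi_i}-\sqrt\pi| .
\]
The model $\hat P$ is constant on the $q$-cell, so Lemma~\ref{lem:plan}(a) bounds the maximum by $\kappa n^{-0.45}/\sqrt\mu$. Hence $|\sqrt{\bar\pi}-\sqrt\pi|\le\kappa n^{-0.65}/\sqrt\mu$. Together with \eqref{eq:emp}, this gives
\begin{equation}\label{eq:coarse}
d(\tilde P^q,\Pi_qP)\le CK^{3/2}/\sqrt{n\mu}\le\tfrac12K^2/\sqrt{n\mu}.
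\end{equation}
The same holds with $q/p$ in place of $q$.

\emph{Fine statistic.} Fix a run of Step 3. Write $X_t=\alpha_t+Z_t$, where $\alpha_t=\one_{\mathcal T}e/\sqrt\nu$. The $Z_t$ are martingale differences with $|Z_t|\le\kappa$ and conditional variance at most $4\hat H^2/\nu$. For a $q$-cell $\gamma$ in $\mathcal T$, let $\alpha_\gamma$ and $Z_\gamma$ be the sums over $t\in\gamma$. By \eqref{eq:equi} and Freedman's inequality,
\[
\alpha_\gamma=\frac\ell q\sqrt\nu\,\Pi_qe\pm\kappa\ell n^{-0.65},\qquad |Z_\gamma|\le C\hat H\sqrt{\iota\ell/q}.
\]
The second bound also holds for all partial sums. Expand the inner sum in \eqref{eq:U} as $(\alpha_\gamma+Z_\gamma)^2-\sum_{t\in\gamma}X_t^2$. Using $|\alpha_t|\le\kappa n^{-0.45}$, we obtain
\begin{equation}\label{eq:expand}
U_q=\ip{\nu\one_{\mathcal T}}{(\Pi_qe)^2}+\frac2\ell\sum_t\sqrt\nu\,(\Pi_qe)Z_t+\frac{2q}{\ell^2}\sum_\gamma\sum_{t'<t\in\gamma}Z_{t'}Z_t\pm\kappa n^{-1.1}.
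\end{equation}
The double sum is a martingale in $t$. Its coefficients are partial sums of $Z_\gamma$, which we may clip at the bound above. At most $3qS$ cells contribute, and the conditional variances within each sum to at most $8\hat H^2\ell/q$. So the martingale has predictable variance at most $CqS\hat H^4\iota\ell^2/q^2$ and increments at most $\kappa\sqrt\ell$. The third term of \eqref{eq:expand} is therefore at most $C\hat H^2\iota\sqrt{qS}/\ell$ in size.

Subtract the same expansion for $q/p$. Since $\nu\one_{\mathcal T}$ is $m$-periodic, the first terms differ by
\[
\Xi_{q,p}:=\ip{\nu\one_{\mathcal T}}{(\Pi_qe-\Pi_{q/p}e)^2}.
\]
The difference of the second terms has predictable variance at most $C\hat H^2\Xi_{q,p}/\ell$ and increments at most $\kappa n^{-1.45}$. Its size is thus at most $\Xi_{q,p}/2+C\hat H^2\iota/\ell$. As $\iota$ exceeds the constants involved,
\begin{equation}\label{eq:fine}
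|U_q-U_{q/p}-\Xi_{q,p}|\le\tfrac12\Xi_{q,p}+\hat H^2\iota^2\sqrt{qS}/\ell .
\end{equation}

\emph{Alarms are correct.} Suppose $mp\nmid N$. Since $m\mid N$ and $mp\mid q$, the prime $p$ has a higher multiplicity in $q$ than in $N$. So $\gcd(q,N)=\gcd(q/p,N)$, and $\Pi_q=\Pi_{q/p}$ on $N$-periodic functions. By \eqref{eq:coarse} and \eqref{eq:fine}, $(q,p)$ raises no alarm.

\emph{Rounds without an alarm.} Choose a chain $m=q_0\mid q_1\mid\dots\mid q_k=N$ with prime ratios. Each step is admissible by Lemma~\ref{lem:span}. The coarse tests along the chain, with \eqref{eq:coarse} for $q=N$, give the first part of \eqref{eq:noalarm}.

For the second part we may assume $\mathcal E>0$, so $N\ge2$. By \eqref{eq:fine}, step $i$ of the chain has $\Xi\le4\hat H^2\iota^2\sqrt{q_iS}/\ell$. By orthogonality these quantities sum to $\ip{\nu\one_{\mathcal T}}{(e-\Pi_me)^2}$. Also $\sum_{i\ge1}\sqrt{q_i}\le4\sqrt N$ and $\mu'\le2\nu$. Hence every sparse copy drawn at scale $j$ satisfies
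\begin{equation}\label{eq:scale}
\mathcal E(\mu'):=\ip{\mu'\one_{\rm heavy}}{(e-\Pi_me)^2}\le2^j\cdot32\hat H^2\iota^2\sqrt{NS}/n .
\end{equation}
A random sparse copy has $\E\,\mathcal E(\mu')=\mathcal E$ and $\mathcal E(\mu')\le K^{12}\mathcal E$. Consequently
\[
\mathcal E\le\frac{\mathcal E}4+\sum_{j=0}^J\frac{2^j\mathcal E}4\Pr\big(\mathcal E(\mu')>2^j\mathcal E/4\big).
\]
For some $j$, determined before the draws, the probability is at least $3\cdot2^{-j}/(J+1)$. Since $J+1\le\iota$, except with probability $e^{-\iota}$ one of the $2^j\iota^2$ draws at that scale exceeds $2^j\mathcal E/4$. Comparing with \eqref{eq:scale} finishes the proof.
\end{proof}

\subsection{Updating the model}
\begin{lemma}\label{lem:update}
The invariant holds at the start of the next round.
\end{lemma}
\begin{proof}
After an alarm, $n$ and $\hat P$ are unchanged, and Lemma~\ref{lem:test} shows that the new $m$ divides $N$. Suppose there is no alarm, and write $\tilde P=\tilde P^m$. We have $\lambda\ge1/(K\sqrt n)$ and $\mu\ge\lambda/(6K)$. So \eqref{eq:noalarm} gives
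\[
d(P,\tilde P)\le\kappa n^{-1/4}\le(2n)^{-1/5},\qquad (2n)^{0.4}d^2(P,\tilde P)\le b/100 .
\]
On a cell that is not heavy, $\sqrt\mu\le K^{-6}$, and so
\[
|(P-\tilde P)(y+h)|\le K^4/\sqrt{n\mu}\le b/K\le b/100 .
\]

On a heavy cell, \eqref{eq:hell} and Lemma~\ref{lem:plan}(b) give $|(P-\tilde P)Y|\le\kappa n^{-3/4}$. Next, $(P-\tilde P)(y+\hat h)=e-(\tilde P-\hat P)(y+\hat h)$. The subtracted term is the empirical mean of the residuals in the $m$-cell. By \eqref{eq:equi} and Freedman's inequality, it equals $\Pi_me$ up to an error $\kappa n^{-0.65}+C\hat H\sqrt{\iota m/(n\mu)}$. Using $x\le b/100+25x^2/b$ twice, we get
\[
|(P-\tilde P)(y+h)|\le\frac{3b}{100}+\frac C\lambda\Big(\mu(e-\Pi_me)^2+\frac{\hat H^2\iota m}n\Big).
\]

Thus $E_{2n}(\tilde P)\le b/24+\xi_t$ on every cell, where
\[
\xi_t=\frac C\lambda\Big(\sum_{s,a}\big[\mu\one_{\rm heavy}(e-\Pi_me)^2\big]_t(s,a)+\frac{\hat H^2\iota m}n\Big)
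\]
depends only on $t$. By \eqref{eq:noalarm}, the time average of $\xi_t$ is at most
\[
C\hat H\iota^2\sqrt{\frac{SA}n}\cdot\frac{\sqrt{(N-1)S}+m}{\omega+\sqrt m}\le\frac\epsilon4 ,
\]
provided $C_1$ is large; the constant $C$ here does not depend on $C_1$. For every pair, Lemma~\ref{lem:plan}(c) now gives
\[
\ip{\nu}{E_{2n}(\tilde P)}\le\tfrac18\Psi_n+\tfrac12\epsilon_n\le\tfrac14\Psi_{2n}+\epsilon_{2n}.\qedhere
\]
\end{proof}

\subsection{Completing the proof}
By \eqref{eq:equi} and Lemma~\ref{lem:plan}(a), a run of length $\ell$ has $\sum_tg_t(s_t,a_t)\le12\ell\epsilon_n$. A round lasts at most $3\iota^3n$ steps. There are at most $\log_2N$ rounds with an alarm, so each value $n=2^kn_0\le T$ is used in at most $\iota$ rounds. Hence, after the warm-up,
\[
\sum_tg_t(s_t,a_t)\le C\iota^4\sum_nn\epsilon_n\le C\iota^6HF\sqrt{SAT}.
\]
Since $g\ge0$, this also holds when the last round is cut off at time $T$. By \eqref{eq:gap}, $\rho^*-r_t$ equals $g_t(s_t,a_t)+h_{t+1}(s_{t+1})-h_t(s_t)$ plus a martingale difference bounded by $H$. The bias terms telescope to at most $D$, and the martingale contributes at most $CH\sqrt{T\iota}$. The warm-up contributes at most $\sqrt T$. This proves Theorem~\ref{thm:upper}.\hfill$\square$

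\section{PROOF OF THEOREM 2}\label{app:lower}
We build an MDP in which each lap of a circuit costs a small toll. In the periodic versions, laps that keep to a hidden timetable are profitable. An algorithm with low regret on the stationary version makes few laps. The large sieve shows that, for some prime period, those laps are spread too evenly over the phases to reveal the timetable.

In this appendix, $\kappa$ denotes factors at most $(SAH\log M)^{O(1)}$. We choose the exponent in $M\ge(SAH)^C$ so large that each is at most $M^{1/100}$.

\subsection{The instances}
For a small absolute constant $c_0$, put
\[
L=\lfloor(S-1)/3\rfloor,\qquad G=H-2,\qquad W=20LG,\qquad \beta=\frac1{8LW},
\]
\[
\varepsilon=\frac{c_0AG}{\beta B}\sqrt{\frac{LM}{\log M}},\qquad \phi=\frac{LG\varepsilon}4,\qquad n=\frac{20B}\phi .
\]
The assumptions on $B$ and $T$ give
\begin{equation}\label{eq:sizes}
\beta n\varepsilon^2=80c_0A\sqrt{\frac M{L\log M}},\qquad \frac Tn\le\kappa\sqrt M,\qquad \varepsilon\le\kappa M^{-3/2}.
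\end{equation}

The agent starts in a \emph{home} state. For each $i\le L$ there is a \emph{gate} $i$, a \emph{good} state with reward $1$, and a \emph{bad} state with reward $0$. The dynamics are as follows.
\begin{itemize}
\item Action $1$ stays put at home and at the gates.
\item Any other action at home has reward $1/2-\phi$ and starts a \emph{lap}. It leads to gate $1$ deterministically, through the at most two spare states.
\item Any action $a\ne1$ at gate $i$ is a \emph{gamble}. It leads to the $i$th good state with probability $(1+\xi_t(i,a))/2$, and otherwise to the $i$th bad state.
\item A good or bad state is left with probability $1/G$ per step, for gate $i+1$, or for home if $i=L$.
\end{itemize}
All rewards not specified are $1/2$. The stationary instance has $\xi=0$, and we write $\Pr_0$ and $\E_0$ under it.

For a prime $q\in[M,2M]$, draw a $q$-periodic instance as follows. Each $x\in\Z_q$ is \emph{open} independently with probability $\beta$. The \emph{site} $(i,x)$ is gate $i$ at the times $t\equiv x+iW\pmod q$. If $x$ is not open, then $\xi=0$ at its sites. If $x$ is open, each of its sites independently gets a uniformly random favoured gamble with $\xi=\varepsilon$. The other gambles there have $\xi=-\varepsilon/(A-2)$.

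Any augmented state can be reached by waiting for the right phase at home or at a gate. If the target is good or bad, the gamble succeeds with probability at least $1/4$, and otherwise we go round again. So $D\le C(LG+q)\le CM$.

Let $h^0$ be $G/2$ on good states, $-G/2$ on bad states and $0$ elsewhere. The shaped reward $\tilde r=P(y+h^0)-h^0-1/2$ equals $-\phi$ at the start of a lap, $\xi G/2$ at a gamble, and $0$ otherwise. Thus
\begin{equation}\label{eq:shape}
\sum_{t\le T}\big(r_t-\tfrac12\big)=\sum_{t\le T}\tilde r_t-h^0(s_{T+1})+\mathcal M_T ,
\end{equation}
where $\mathcal M$ is a martingale with increments at most $G$. Also $\rho^*\le1/2+G\varepsilon/2$. So \eqref{eq:gap} and \eqref{eq:diam} give $\spn(h-h^0)\le D(\phi+G\varepsilon)\le1$, and $\spn(h)\le H-1$ as required.

\subsection{Most periodic instances have a profitable policy}
Call $x$ \emph{usable} if it is open and the next $2LW$ phases are not. The number of usable phases has mean at least $3\beta q/4$ and variance at most $(4LW+1)\beta q\le q$. By Chebyshev's inequality, with probability at least $0.9$ there are at least $\beta q/2$ of them. Call such an instance \emph{rich}.

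Consider the policy that starts a lap whenever it is at home at a usable time $t_0$. It plays the favoured gamble of site $(i,t_0\bmod q)$ at time $t_0+iW$, or immediately on reaching gate $i$ if it is late. By Markov's inequality, a stay in a good or bad state lasts $W$ or more steps with probability at most $1/(20L)$. So the whole lap is on time with probability at least $0.95$. Its expected shaped reward is at least $0.9LG\varepsilon/2-\phi=LG\varepsilon/5$.

A lap lasts at most $2LW$ steps in expectation, so it misses at most one usable time in expectation. In a rich instance, laps therefore start at rate at least $\beta/4$, and
\begin{equation}\label{eq:gain}
T\big(\rho^*-\tfrac12\big)\ge\frac{\beta LG\varepsilon T}{20}=\frac{c_0}{20}\cdot\frac{AG^2L^{3/2}T}{B}\sqrt{\frac M{\log M}} .
\end{equation}

\subsection{Choosing the period}
Fix an algorithm with $\E_0\Delta\le B$. The stationary instance has $\rho^*=1/2$, so by \eqref{eq:shape} the expected number of laps is at most $(B+G/2)/\phi\le n/10$. Let $\mathcal F$ be the event that at most $n$ laps are started. Then $\Pr_0(\mathcal F)\ge0.9$.

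The large sieve \cite{mv} states that a set $\mathcal Z\subseteq\{1,\dots,T\}$, with $Z(q,j)$ elements congruent to $j$ modulo $q$, satisfies
\[
\sum_{q\le2M,\ q\text{ prime}}q\sum_{j\in\Z_q}\big(Z(q,j)-|\mathcal Z|/q\big)^2\le(T+4M^2)|\mathcal Z| .
\]
Apply it to the times of the gambles at gate $i$. On $\mathcal F$ their number $k_i$ is at most $n$. Let $k_{i,x}$ be the number of gambles at site $(i,x)$, and put $V_q=\sum_{i,x}(k_{i,x}-k_i/q)^2$. The law $\Pr_0$ does not depend on $q$, and $[M,2M]$ contains $\Omega(M/\log M)$ primes. So for one of them,
\[
\E_0[V_q\one_{\mathcal F}]\le CLTn(\log M)/M^2\le\kappa n^2M^{-3/2}.
\]
Fix this $q$. By Markov's inequality, with $\Pr_0$-probability at least $0.8$ the running counts satisfy, at all times,
\begin{equation}\label{eq:reg1}
\#\text{laps}\le n,\qquad \sum_{i,x}k_{i,x}^2\le2Ln^2/M,\qquad \max_{i,x}k_{i,x}\le nM^{-2/3}.
\end{equation}

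Record the result of each gamble as a sign $\pm1$. Under $\Pr_0$, the signs for each site and action can be read from a separate sequence of independent fair signs. Apply Hoeffding's maximal inequality to the ranges $k\le2^jn/M$, for $0\le j\le\lceil\log_2M\rceil$. With probability at least $0.9$, for all sites and actions and all $k\le n$,
\begin{equation}\label{eq:reg2}
|\text{sum of the first $k$ signs}|\le C\sqrt{(k+n/M)\log M}.
\end{equation}
Stop the interaction as soon as the observed history violates \eqref{eq:reg1} or \eqref{eq:reg2}. With $\Pr_0$-probability at least $0.7$ there is no violation up to time $T$.

\subsection{Bounding the information}
Let $\Pr_1$ be the law of the history under the random $q$-periodic instance. Consider a history with no violation, and a site with $k$ past gambles. Let $\mathcal L(a^*)$ be the likelihood ratio of the data at this site when $a^*$ is favoured, relative to $\xi=0$. Since $\sum_a|\xi(a)|=2\varepsilon$, \eqref{eq:reg2} gives
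\[
|\log\mathcal L(a^*)|\le C\varepsilon\sqrt{(k+n/M)\log M}+k\varepsilon^2\le u_k:=C'\varepsilon\sqrt{(k+n/M)\log M}.
\]
Here we used $k\varepsilon^2\le\kappa M^{-1/6}$, which follows from \eqref{eq:sizes} and \eqref{eq:reg1}. It also gives $u_k\le1/L$.

Suppose the next gamble uses action $a$ at this site, say $(i,x)$. Let $\xi(a;a^*)$ be its value of $\xi$ when $a^*$ is favoured. Let $\bar{\mathcal L}_{i'}$ be the average over $a^*$ of the likelihood ratio at site $(i',x)$. Different values of $x$ are independent under the posterior, so the posterior mean of $\xi$ for this gamble is
\[
\hat\xi=\frac{\beta\prod_{i'\ne i}\bar{\mathcal L}_{i'}}{1-\beta+\beta\prod_{i'}\bar{\mathcal L}_{i'}}\cdot\frac1{A-1}\sum_{a^*}\mathcal L(a^*)\,\xi(a;a^*).
\]
The first factor is at most $6\beta$, because each $\bar{\mathcal L}_{i'}\le\exp(1/L)$. Also $\sum_{a^*}\xi(a;a^*)=0$ and $\sum_{a^*}|\xi(a;a^*)|=2\varepsilon$. Replacing $\mathcal L$ by $\mathcal L-1$ in the sum therefore gives $|\hat\xi|\le C\beta\varepsilon u_k/A$.

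This gamble adds $-\frac12\log(1-\hat\xi^2)\le\hat\xi^2$ to the relative entropy, and steps other than gambles add nothing. By \eqref{eq:reg1}, the sum of $k+n/M$ over all gambles up to the stopping time is at most $3Ln^2/M$. The chain rule and \eqref{eq:sizes} give, for the stopped histories,
\[
\mathrm{KL}\big({\Pr}_0\,\|\,{\Pr}_1\big)\le C\,\frac{\beta^2\varepsilon^4n^2L\log M}{A^2M}\le Cc_0^2\le0.02 ,
\]
once $c_0$ is small. By Pinsker's inequality, there is no violation with $\Pr_1$-probability at least $0.6$. Hence $\Pr_1(\mathcal F\text{ and rich})\ge1/2$, and some rich instance has $\Pr(\mathcal F)\ge1/2$.

\subsection{Completing the proof}
Fix that instance. On $\mathcal F$, we have $\sum_t\tilde r_t\le nLG\varepsilon/2=40B$. So \eqref{eq:shape} gives
\[
\Delta\ge T\big(\rho^*-\tfrac12\big)-40B-G-|\mathcal M_T| .
\]
Off $\mathcal F$, \eqref{eq:gap} gives $\Delta\ge-H-|\mathcal M'_T|$, for a martingale $\mathcal M'$ with increments at most $H$. Taking expectations,
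\[
\E\Delta\ge\tfrac12T\big(\rho^*-\tfrac12\big)-40B-4H\sqrt T .
\]
Since $B\le M^{1/5}\sqrt T$ and $M$ is large, the subtracted terms total at most a quarter of the right side of \eqref{eq:gain}. Finally, $G\ge H/3$, $L\ge S/6$ and $N=q\in[M,2M]$. This proves Theorem~\ref{thm:lower}.\hfill$\square$

\end{document}
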